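# THE MINIMAX KERNEL FOR REGRESSION UNDER LONG-RANGE DEPENDENT NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

We ask which kernel minimizes the worst-case expected maximal deviation of the Gasser–Müller estimator over an interior interval. The design is equidistant, the errors are stationary and normal with covariances asymptotic to $C_0k^{-\alpha}$, $0<\alpha<1$, and the regression function has bounded first and $m$th derivatives, $m\ge2$. At bandwidths of optimal order there is exactly one best kernel. Under a standard condition on the spectral density, it attains the exact asymptotic minimax constant among all estimators. This kernel has compact support but changes sign infinitely often. For even $m$ we determine the order at which it vanishes at the ends of its support and the rate at which its sign changes accumulate. For odd $m$ we reduce the behavior at the ends to two alternatives, between which we do not decide.

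*Key words and phrases.* Long-range dependence, optimal kernel, maximal deviations, exact minimax constant, Fuller phenomenon.

**1. Introduction.** Let the observations be

$$Y_i=g(i/n)+Z_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\{Z_i\}$ is a stationary mean-zero Gaussian sequence with $r(k):=E(Z_1Z_{k+1})\sim C_0k^{-\alpha}$ as $k\to\infty$, for some $C_0>0$ and $0<\alpha<1$. The estimator of Gasser and Müller (1979) with kernel $K$ and bandwidth $b_n$ is

$$g_n(x)=\sum_{i=1}^n\left\{\frac1{b_n}\int_{(i-1)/n}^{i/n}K\Big(\frac{x-t}{b_n}\Big)dt\right\}Y_i .\tag{1.2}$$

Csörgő and Mielniczuk (1995) studied the maximal deviation of $g_n$ from $g$ over a grid, taking for $K$ a density and for $b_n$ a sequence small enough to make the bias negligible. The kernel enters their limit theorems only through

$$\sigma^2(K)=\iint\frac{K(u)K(v)}{|u-v|^\alpha}\,du\,dv.\tag{1.3}$$

We consider the bandwidths that they leave out, at which bias and noise have the same size. Which kernel then makes the maximal deviation smallest, and can any other estimator do better?

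Fix an integer $m\ge2$, constants $M,M_1>0$ and a nondegenerate closed interval $I\subset(0,1)$, and write $\|\cdot\|_I$ for the supremum norm on $I$. Let $\mathscr G$ be the class of functions on $[0,1]$ for which $g^{(m-1)}$ is absolutely continuous, $|g^{(m)}|\le M$ and $|g'|\le M_1$. Let $\mathscr K$ be the class of compactly supported Lipschitz functions with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<m$. The worst bias of $K\in\mathscr K$ is measured by

$$B(K)=\sup\Big\{\int Kw-w(0):\ |w^{(m)}|\le1\Big\}.$$

We take

$$\theta=\frac{\alpha}{2m+\alpha},\qquad b_n=\Big(\frac{2C_0\theta\log n}{M^2n^\alpha}\Big)^{1/(2m+\alpha)},\qquad\psi_n=Mb_n^m.\tag{1.4}$$

Since $\mathscr K$ is closed under dilations, all constant multiples of $b_n$ are covered as well.

With independent errors the answer is known. Korostelev (1993) and Donoho (1994) found the exact minimax constant for the supremum norm, the latter by reducing it to a problem of optimal recovery. For $m=2$ this is the control problem of Fuller (1961), whose dual form was solved by Berkovitz and Pollard (1967). The best kernel is a compactly supported quadratic spline with infinitely many knots; see Zhao (1997) and Leonov (1997). For higher orders see Magaril-Il'yaev (1983) and Leonov (1999).

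Under long-range dependence, optimal rates were obtained by Hall and Hart (1990), Wang (1996) and Johnstone and Silverman (1997), and Schmidt-Hieber (2014) proved asymptotic equivalence to a fractional Brownian model over Sobolev-type balls. To our knowledge, neither the exact constant nor the best kernel has been determined for $\mathscr G$. With independent errors the Euler equation is an ordinary differential equation. With (1.3) it becomes nonlocal, and its solution is no longer a spline.

In this paper we show that the maximal risk of $g_n$ is asymptotic to $[B(K)+\sigma(K)]\psi_n$ and that a unique $K_*\in\mathscr K$ minimizes it. Under the spectral condition (3.1), no estimator does better. This part follows the plan of Korostelev and Donoho. The main work, in Section 2, is the description of $K_*$. A maximum principle turns the nonlocal equation into a local differential inequality, which gives compact support and infinitely many sign changes for every $m\ge2$. A drift identity then yields the exact orders at the ends of the support when $m$ is even. The theorem is in Section 3, and Section 4 contains comments and open points.

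The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means that the ratio of the two sides stays between two such constants.

**2. Auxiliary results.** Put $\hat w(\xi)=\int e^{-i\xi x}w(x)\,dx$, so that $|x|^{-\alpha}$ has transform $c_\alpha|\xi|^{\alpha-1}$ with $c_\alpha=2\Gamma(1-\alpha)\sin(\pi\alpha/2)$. We use the following inequality of Gabushin (1967). On a half-line, if $0\le i<l$, $1\le t_0,t_1,t_2\le\infty$ and $(l-i)/t_0+i/t_2\ge l/t_1$, then

$$\|w^{(i)}\|_{t_1}\le C\|w\|_{t_0}^{\vartheta}\|w^{(l)}\|_{t_2}^{1-\vartheta},\qquad\vartheta=\frac{l-i+1/t_1-1/t_2}{l+1/t_0-1/t_2}.\tag{2.1}$$

For real $\mu\in L^1(\mathbb R)$ define the distribution $K_\mu=\delta_0+(-1)^m\mu^{(m)}$, and set

$$\sigma^2(K_\mu)=\frac{c_\alpha}{2\pi}\int|\hat K_\mu(\xi)|^2|\xi|^{\alpha-1}d\xi,\qquad J(\mu)=\|\mu\|_1+\sigma(K_\mu).$$

Every $K\in\mathscr K$ equals $K_\mu$ for a compactly supported $\mu$, its Peano kernel. In that case

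$$\int Kw-w(0)=\int\mu w^{(m)},\qquad B(K)=\|\mu\|_1,\tag{2.2}$$

and the two definitions of $\sigma$ agree. We minimize $J$ over all of $L^1(\mathbb R)$ and show afterwards that the solution belongs to $\mathscr K$.

LEMMA 1. *The functional $J$ has a unique minimizer $\mu$. It is continuous, and $\mu(-x)=(-1)^m\mu(x)$. If $K=K_\mu$ and $h$ is defined by*

$$\hat h(\xi)=c_\alpha\sigma(K)^{-1}|\xi|^{\alpha-1}\hat K(\xi),\tag{2.3}$$

*then $h,h',\dots,h^{(m-1)}$ are bounded and Lipschitz, and*

$$|h^{(m)}|\le1\ \text{ a.e.},\qquad h^{(m)}=-\operatorname{sgn}\mu\ \text{ on }\{\mu\ne0\}.\tag{2.4}$$

PROOF. We have $|\hat\mu|\le\|\mu\|_1$ and $|\hat\mu|\le(1+|\hat K_\mu|)|\xi|^{-m}$. Since $m\ge2$, a minimizing sequence is therefore bounded in the Sobolev space $H^1(\mathbb R)$. A subsequence converges weakly in $H^1$ and locally uniformly. Both terms of $J$ are lower semicontinuous under this convergence, so a continuous minimizer exists.

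If there were two minimizers, equality would hold in the triangle inequality for the Hilbert norm $\sigma$, and the two transforms $\hat K_\mu$ would be proportional. They are continuous and equal 1 at the origin, so they coincide. The symmetry follows from uniqueness.

The right side of (2.3) is integrable on $[-1,1]$ and square integrable elsewhere. Hence $h=h_1+h_2$, where $h_1$ and all its derivatives are bounded and $h_2\in L^2$. For $\varphi\in C_c^\infty$, the right derivative of $J(\mu+t\varphi)$ at $t=0$ is

$$(-1)^m\int h\varphi^{(m)}+\int_{\{\mu\ne0\}}\varphi\operatorname{sgn}\mu+\int_{\{\mu=0\}}|\varphi|\ \ge0 .$$

Applied to $\pm\varphi$, this gives (2.4). Then (2.1) shows that $h_2,\dots,h_2^{(m-1)}$ are bounded. □

For the rest of the section, $\mu$, $K$ and $h$ are those of Lemma 1.

LEMMA 2. *The distribution $K$ is an even function with bounded derivatives up to order $m-1$, and $K^{(m-1)}$ is Hölder continuous with exponent $\alpha$. There is an $A>0$ such that, with $\Psi(z)=A(1-\alpha)^{-1}|z|^{\alpha-1}\operatorname{sgn}z$ and any constant $s$,*

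$$K^{(m-1)}(x)-K^{(m-1)}(x')=\int[h^{(m)}(v)-s]\,[\Psi(x-v)-\Psi(x'-v)]\,dv.\tag{2.5}$$

*Wherever $\mu(x)\ne0$ we have $K^{(m)}(x)=-p(x)\operatorname{sgn}\mu(x)$, where*

$$p(x)=A\int[1+h^{(m)}(v)\operatorname{sgn}\mu(x)]\,|x-v|^{\alpha-2}dv\ge p_0\tag{2.6}$$

*for a constant $p_0>0$.*

PROOF. Since $\int(1-\cos\xi z)|z|^{\alpha-2}dz$ is a positive multiple of $|\xi|^{1-\alpha}$, inversion of (2.3) gives

$$K(x)=A\int[h(x)-h(x+z)]\,|z|^{\alpha-2}dz$$

for some $A>0$. By Lemma 1 we may differentiate $m-1$ times under the integral, and the results are bounded. Integration by parts yields $K^{(m-1)}(x)=\int h^{(m)}(v)\Psi(x-v)\,dv$, as an improper integral.

The function $v\mapsto\Psi(x-v)-\Psi(x'-v)$ has integral zero and $L^1$ norm $C|x-x'|^\alpha$. This proves (2.5) and the Hölder continuity.

If $\mu(x)\ne0$, take $s=-\operatorname{sgn}\mu(x)$. Then $h^{(m)}-s$ vanishes near $x$, and differentiation of (2.5) gives the formula for $K^{(m)}(x)$. The bracket in (2.6) is nonnegative by (2.4). For $l=4\|h^{(m-1)}\|_\infty$, its integral over $[x,x+l]$ is at least $l/2$. Hence $p(x)\ge Al^{\alpha-1}/2$. □

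On $(0,\infty)$ we have $\mu^{(m)}=(-1)^mK$, so $\mu$ has $2m-1$ continuous derivatives there, with limits at $0+$. Define

$$V(x)=\sum_{j=0}^{m-1}(-1)^j\mu^{(j)}(x)K^{(m-1-j)}(x),\qquad x>0,\tag{2.7}$$

and read $p|\mu|$ as 0 at the zeros of $\mu$. The second half of the next lemma is an energy argument of the kind used by Bernis (1984).

LEMMA 3. *For $x>0$ we have $V(x)=\int_x^\infty(K^2+p|\mu|)$. Suppose that $p\ge q>0$ on $\{\mu\ne0\}\cap(x,\infty)$, and put $Q(x)=\int_x^\infty(K^2+q|\mu|)$. Then $\mu$ vanishes to the right of $x+C(Q(x)/q^2)^{1/(2m+1)}$, where $C$ depends only on $m$.*

PROOF. The terms of (2.7) with $j\ge1$ are continuously differentiable. The term $\mu K^{(m-1)}$ is differentiable where $\mu\ne0$. At a zero of $\mu$ it has derivative $\mu'K^{(m-1)}$, because $K^{(m-1)}$ is continuous. The sum of the derivatives telescopes, so $V'=-K^2-p|\mu|$ at every point of $(0,\infty)$. An everywhere differentiable monotone function is the integral of its derivative. Moreover, $\mu^{(j)}(x)\to0$ as $x\to\infty$ for $j<m$, by (2.1), since $\mu\in L^1$ and $K$ is bounded. Thus $V(\infty)=0$, and the first statement follows.

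Let $\chi_d$ be a fixed smooth probability density on $(0,1)$, rescaled to $(x,x+d)$. Then $Q(x+d)\le V(x+d)\le\int V\chi_d$. In each term of (2.7), move all derivatives off $K$ by partial integration. With norms taken on $(x,\infty)$, this gives

$$Q(x+d)\le C\sum_{i=0}^{m-1}d^{-(m-i)}\|K\|_2\|\mu^{(i)}\|_2\le CQ(x)\sum_{i=0}^{m-1}\left[\frac{(Q(x)/q^2)^{1/(2m+1)}}{d}\right]^{m-i}.$$

The second step uses (2.1) with $\vartheta=(m-i)/(m+1/2)$, together with $\|\mu\|_1\le Q(x)/q$ and $\|\mu^{(m)}\|_2^2\le Q(x)$. So a step of length $C(Q(x)/q^2)^{1/(2m+1)}$ at least halves $Q$. On iteration the lengths of the steps are dominated by a geometric series, and $Q$ vanishes beyond their sum. □

PROPOSITION 1. *The function $K$ belongs to $\mathscr K$, and both $K$ and $\mu$ have support $[-a,a]$ for some $0<a<\infty$. Their zeros are isolated in $(-a,a)$, and each changes sign infinitely often in $(0,a)$.*

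PROOF. By Lemma 3 with $q=p_0$ and by symmetry, $\mu$ has compact support. It is not identically zero, because $K$ is a function. Let $a$ be the right end of its support. Since $\hat K(\xi)=1+O(|\xi|^m)$ at the origin, $K\in\mathscr K$.

Lemma 3 gives $V>0$ on $(0,a)$ and $V(0+)>0$. Suppose that zeros of $\mu$ or of $K$ in $(0,a)$ accumulate at a point of $[0,a)$. By Rolle's theorem, $K,K',\dots,K^{(m-1)}$ all vanish there, and so does $V$. This is impossible, so the zeros are isolated.

Next we count sign changes on $(0,a)$. Let $w$ be continuous on $[0,a]$ and differentiable off a discrete subset of $(0,a)$, with $w(a)=0$. If $w$ takes alternating signs at $t_0<\dots<t_S$, then $w'$ takes alternating signs at points of the $S+1$ intervals $(t_0,t_1),\dots,(t_S,a)$. If also $w(0)=0$, the interval $(0,t_0)$ supplies one more alternation.

All of $\mu,\dots,\mu^{(2m-1)}$ vanish at $a$. When $j+m$ is odd, $\mu^{(j)}$ is an odd function, and it extends continuously across the origin unless $j=m-1$. Hence $m-1$ of these functions also vanish at $0+$. If $\mu$ had a finite number $S$ of sign changes in $(0,a)$, then $\mu^{(2m)}$ would have at least $S+m-1>S$. But $\mu^{(2m)}=(-1)^{m+1}p\operatorname{sgn}\mu$ has exactly $S$. So $\mu$ changes sign infinitely often, and by the same counting so does $K=(-1)^m\mu^{(m)}$. □

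It remains to study the end point $a$. The bound $p\ge p_0$ is too weak there. The true size of $p$ depends on how evenly $h^{(m)}$ is divided between its two extreme values near $a$, and we measure this by a Poisson average. For $y>0$ put

$$G_y(w)=(w^2+y^2)^{-\alpha/2},\qquad\Pi_y(w)=c\,y^{1-\alpha}(w^2+y^2)^{-(2-\alpha)/2},$$

with $c$ chosen to make $\Pi_y$ a density. These are the fundamental solution and the Poisson kernel of Caffarelli and Silvestre (2007), and $\Pi_y*|\cdot|^{-\alpha}=G_y$.

By homogeneity, for $w=z+Ry$ with $z\ge0$ and $R\ge1$,

$$\frac{\partial}{\partial y}\big[G_y^{(2m+1)}(z+Ry)\big]=w^{-\alpha-2m-2}\,[R\gamma_1(y/w)+\gamma_2(y/w)],$$

where $\gamma_1,\gamma_2$ are continuous on $[0,1]$ and $\gamma_1(0)=\alpha(\alpha+1)\cdots(\alpha+2m+1)>0$. As $y/w\le1/R$, we can fix $R$ so large that

$$\frac{\partial}{\partial y}\big[G_y^{(2m+1)}(z+Ry)\big]\asymp(y+z)^{-\alpha-2m-2}.\tag{2.8}$$

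For $0<y\le a/2$ let $I_y=(a-y,a)$ and

$$U(y)=(\Pi_y*h^{(m)})(a+Ry),\qquad\varepsilon(y)=1-|U(y)|,\qquad T(y)=y^{-2m-\alpha}\int_{I_y}\mu .$$

Let $s(y)$ be the sign of $U(y)$, taken as 1 if $U(y)=0$. Since $h^{(m)}$ takes each of the values $\pm1$ on some interval, $\varepsilon(y)>0$. From the form of $\Pi_y$,

$$1\pm U(y)\asymp y^{1-\alpha}\int[1\pm h^{(m)}(v)]\,(y+|v-a|)^{\alpha-2}dv.\tag{2.9}$$

Comparing the integrands for two values of $y$, we get

$$1\pm U(z)\le C[1\pm U(y)]\max\{(z/y)^{1-\alpha},\,y/z\}.\tag{2.10}$$

The same inequality follows for $\varepsilon$. With $z=a/2$ it gives $\varepsilon(y)\ge cy^{1-\alpha}$.

LEMMA 4. *For $0<y\le a/2$ and $\varepsilon=\varepsilon(y)$,*

$$\sup_{I_y}|\mu^{(j)}|\le C\varepsilon y^{2m-1+\alpha-j},\qquad0\le j\le2m-2,\tag{2.11}$$

$$V(a-y)\ge c\varepsilon^2y^{2m-1+2\alpha},\qquad\int_{I_y}|\mu|\ge c\varepsilon y^{2m+\alpha}.\tag{2.12}$$

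*Moreover $|T(y)|\le C\varepsilon$, and there is an $\varepsilon_0>0$ such that $-s(y)T(y)\ge c\varepsilon$ whenever $\varepsilon\le\varepsilon_0$.*

PROOF. Use (2.5) with $x\in I_y$, $x'=x+y$ and $s=s(y)$. Then $K^{(m-1)}(x')=0$ and $|h^{(m)}-s|=1-sh^{(m)}$. Also

$$\int_{I_y}|\Psi(x-v)-\Psi(x+y-v)|\,dx\le Cy^2(y+|v-a|)^{\alpha-2},$$

by direct integration if $|v-a|\le3y$ and by the mean value theorem otherwise. So (2.9) yields

$$\int_{I_y}|K^{(m-1)}|\le C\varepsilon y^{1+\alpha}.\tag{2.13}$$

Repeated integration from $a$ gives (2.11), and hence the bound on $|T|$.

By (2.6) and (2.9), $p\ge q:=c\varepsilon y^{\alpha-1}$ on $I_y\cap\{\mu\neq0\}$. Since the support of $\mu$ reaches $a$, Lemma 3 forces

$$V(a-y)\ge\int_{I_y}(K^2+q|\mu|)\ge cq^2y^{2m+1}=c\varepsilon^2y^{2m-1+2\alpha}.\tag{2.14}$$

Write $\int_{I_y}|\mu|=t\varepsilon y^{2m+\alpha}$. Apply (2.1) on $(a-y,\infty)$ with $L^1$ norms, $i=m$ and $l=2m-1$. With (2.13) this gives $\int_{I_y}|K|\le Ct^\vartheta\varepsilon y^{m+\alpha}$, where $\vartheta=(m-1)/(2m-1)$. By (2.11) with $j=m$, the integral in (2.14) is therefore at most $C(t^\vartheta+t)\varepsilon^2y^{2m-1+2\alpha}$. Thus $t\ge c$, which completes (2.12).

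Finally, on the part of $I_y$ where $\operatorname{sgn}\mu=s(y)$ we have $h^{(m)}=-s(y)$. By (2.9) this part has measure at most $C\varepsilon y$. Then (2.11) and (2.12) give $-s(y)T(y)\ge c\varepsilon-C\varepsilon^2$. □

The next lemma is the drift identity. It is the only place where the parity of $m$ matters.

LEMMA 5. *For $0<y\le a/2$,*

$$yU'(y)=(-1)^{m+1}\int_0^{a/2}T(z)\,\omega(y,z)\,\frac{dz}z+O(y),\tag{2.15}$$

*where $\omega(y,z)\asymp\min\{(z/y)^{2m+\alpha+1},\,y/z\}$. Furthermore, there are $y_1,\gamma>0$ and $0<\varepsilon_1<1$ such that*

$$(-1)^{m+1}y\,\varepsilon'(y)\ge\gamma\,\varepsilon(y)\qquad\text{if }y\le y_1\text{ and }\varepsilon(y)\le\varepsilon_1.\tag{2.16}$$

PROOF. By (2.3), $h=\sigma(K)^{-1}|\cdot|^{-\alpha}*K$, so $\Pi_y*h=\sigma(K)^{-1}G_y*K$. Inserting $K=\delta_0+(-1)^m\mu^{(m)}$, we obtain

$$\sigma(K)U(y)=G_y^{(m)}(a+Ry)+(-1)^m\int_0^{2a}\mu(a-z)\,G_y^{(2m)}(z+Ry)\,dz.$$

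On $(0,a/2)$ integrate by parts, noting that $z^{2m+\alpha}T(z)$ is the primitive of $\mu(a-z)$. The boundary term, the integral over $(a/2,2a)$ and the first term on the right are smooth functions of $y\in[0,a/2]$. Differentiation in $y$ and (2.8) now give (2.15).

For (2.16), put $s=s(y)$. Near $y$ we have $\varepsilon=1-sU$, so

$$(-1)^{m+1}y\,\varepsilon'(y)=\int_0^{a/2}[-sT(z)]\,\omega(y,z)\,\frac{dz}z+O(y).$$

Fix $\Lambda>2$. If $\varepsilon(y)$ is small enough, depending on $\Lambda$, then (2.10) shows that $s(z)=s$ and $\varepsilon(z)\le\varepsilon_0$ for $y/\Lambda\le z\le\Lambda y$. By Lemma 4 the integrand is positive on this range, and the interval $[y/2,y]$ alone contributes at least $c\varepsilon(y)$, with $c$ independent of $\Lambda$.

Outside this range, Lemma 4 and (2.10) give

$$|T(z)|\,\omega(y,z)\le C\varepsilon(y)\min\{(z/y)^{2m+\alpha},(y/z)^\alpha\},$$

so the contribution is at most $C\Lambda^{-\alpha}\varepsilon(y)$ in absolute value. The remainder $O(y)$ is at most $Cy^\alpha\varepsilon(y)$ in absolute value. Choosing first $\Lambda$ large and then $\varepsilon_1$ and $y_1$ small proves (2.16). □

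Let $S(y)$ denote the number of sign changes of $K$ in $(0,a-y)$.

PROPOSITION 2. *If $m$ is even, then, as $y\downarrow0$,*

$$\sup_{I_y}|K|\asymp y^{m-1+\alpha}\qquad\text{and}\qquad S(y)\asymp\log(1/y).\tag{2.17}$$

*If $m$ is odd, then either (2.17) holds or $\sup_{I_y}|K|=O(y^{m-1+\alpha+\gamma})$ for some $\gamma>0$.*

PROOF. Let $m$ be even. By (2.16), $\varepsilon'(y)<0$ whenever $y\le y_1$ and $\varepsilon(y)\le\varepsilon_1$. So the minimum of $\varepsilon$ over any interval $[y,y_1]$ is either attained at $y_1$ or exceeds $\varepsilon_1$. Hence $\inf\varepsilon>0$.

Let $m$ be odd. If $\varepsilon(y_2)\le\varepsilon_1$ for some $y_2\le y_1$, then (2.16) remains in force for all $y\le y_2$ and gives $\varepsilon(y)=O(y^\gamma)$. By (2.11) this is the second alternative. Otherwise, again $\inf\varepsilon>0$.

It remains to derive (2.17) from $\inf\varepsilon>0$. The first relation follows from (2.11), (2.12) and the inequality $\sup_{I_y}|\mu|\le y^m\sup_{I_y}|K|$.

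For the upper bound on $S(y)$, suppose that $K$ has $m$ zeros in $[a-y,a-y+\eta y]$, where $0<\eta<1$. Then each $K^{(i)}$ with $i<m$ has a zero there. Hölder continuity of $K^{(m-1)}$ gives $|K^{(i)}(a-y)|\le C(\eta y)^{m-1+\alpha-i}$. By (2.7) and (2.11), $V(a-y)\le C\eta^\alpha y^{2m-1+2\alpha}$. For a fixed small $\eta$ this contradicts (2.12). Thus $S(y)=O(\log(1/y))$.

For the lower bound, suppose that $\pm K\ge0$ on $(a-y_2,a-d)$, where $0<d<y_2\le a/2$. We have

$$\mu(a-z)=\int_0^z\frac{(z-t)^{m-1}}{(m-1)!}K(a-t)\,dt,$$

and $|K|\le Cd^{m-1+\alpha}$ on $I_d$. Hence $\pm\mu(a-z)\ge-Cd^{m+\alpha}z^{m-1}$ for $z\le y_2$. With (2.12) this gives $\pm T(z)\ge c-C(d/z)^{m+\alpha}$ for $z\le y_2$.

Since $T$ is bounded, (2.15) shows that, for a large constant $\Lambda$, the function $yU'(y)$ has one sign and modulus at least $c$ on $[\Lambda d,y_2/\Lambda]$. But $|U|\le1$, so $y_2/d$ cannot exceed a fixed constant. Therefore $S(y)\ge c\log(1/y)$ for small $y$. □

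**3. Main results.** We return to the model (1.1) and the notation (1.4). For the comparison with arbitrary estimators, we assume that $r(k)=\int_{-\pi}^\pi e^{ik\lambda}f(\lambda)\,d\lambda$, where

$$\inf f>0\qquad\text{and}\qquad f(\lambda)\sim\frac{C_0c_\alpha}{2\pi}|\lambda|^{\alpha-1}\quad\text{as }\lambda\to0.\tag{3.1}$$

This holds for fractional Gaussian noise and for invertible fractional ARIMA sequences with long memory.

THEOREM 1. *Let $m\ge2$ and $r(k)\sim C_0k^{-\alpha}$ with $0<\alpha<1$.*

(i) *For every $K\in\mathscr K$, the estimator (1.2) with the bandwidth (1.4) satisfies*

$$\sup_{g\in\mathscr G}E\|g_n-g\|_I\sim[B(K)+\sigma(K)]\,\psi_n.$$

*The minimum $\kappa$ of $B(K)+\sigma(K)$ over $\mathscr K$ is attained by exactly one kernel $K_*$, which depends only on $m$ and $\alpha$.*

(ii) *If (3.1) holds, then, with the infimum taken over all estimators,*

$$\inf_{\tilde g_n}\sup_{g\in\mathscr G}E\|\tilde g_n-g\|_I\sim\kappa\,\psi_n.$$

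(iii) *The kernel $K_*$ is even, its support is a bounded interval $[-a,a]$, and $K_*^{(m-1)}$ is Hölder continuous with exponent $\alpha$. It changes sign infinitely often, and its zeros in $(-a,a)$ accumulate only at $\pm a$.*

(iv) *If $m$ is even, then, as $y\downarrow0$, the maximum of $|K_*|$ on $[a-y,a]$ is of exact order $y^{m-1+\alpha}$, and the number of sign changes of $K_*$ in $(0,a-y)$ is of exact order $\log(1/y)$. If $m$ is odd, then either the same is true or this maximum is $O(y^{m-1+\alpha+\gamma})$ for some $\gamma>0$.*

In particular, no kernel in $\mathscr K$ with finitely many sign changes attains $\kappa$ at any constant multiple of $b_n$. This excludes all densities in $\mathscr K$. It also excludes the polynomial kernels of Gasser, Müller and Mammitzsch (1985) that lie in $\mathscr K$.

PROOF OF THEOREM 1. The statement about $K_*$ in (i) and parts (iii) and (iv) follow from (2.2), Lemmas 1 and 2, and Propositions 1 and 2. For the rest, write $b=b_n$ and $N=nb$, and note that

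$$\psi_n^2=C_0N^{-\alpha}\cdot2\theta\log n,\qquad\log(1/b)\sim\theta\log n,\qquad n^{-1}=o(\psi_n).\tag{3.2}$$

For a large constant $D$, put $D_n=\lceil DN\rceil$, and let $x_j=jD_n/n$ run over the points of this form in $I$. Their number is $\nu_n\asymp1/b$. Given $\varphi\in C_c^\infty$ with $|\varphi^{(m)}|\le1$, and signs $t_j=\pm1$, define

$$g_t(x)=\psi_n\sum_jt_j\,\varphi\Big(\frac{x-x_j}b\Big).\tag{3.3}$$

If $D$ and then $n$ are large, the terms have disjoint supports inside $(0,1)$, and $g_t\in\mathscr G$. Below, $\chi$ is a fixed function in $C_c^\infty$ equal to 1 near the origin.

*The risk in* (i). Let $K\in\mathscr K$. For large $n$ and $x\in I$,

$$g_n(x)=\int K(u)g(x-bu)\,du+O(n^{-1})+W_n(x),\qquad W_n(x)=\int K(u)Z_{\lceil n(x-bu)\rceil}\,du.$$

The remainder is nonrandom and uniform over $\mathscr G$. So the bias is at most $[B(K)+o(1)]\psi_n$ in absolute value.

Since $|r(k)|\le C(2+|k|)^{-\alpha}$, we have

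$$N^\alpha\big|\operatorname{Cov}(Z_{\lceil n(x-bu)\rceil},Z_{\lceil n(x'-bv)\rceil})\big|\le C\,|(x-x')/b-u+v|^{-\alpha}.$$

This bound and dominated convergence give, uniformly on $I$,

$$\operatorname{Var}W_n(x)\sim C_0\sigma^2(K)N^{-\alpha},\qquad\operatorname{Var}W_n'(x)=O(b^{-2}N^{-\alpha}).$$

The bound also shows that the correlations between distinct $W_n(x_j)$ are $O(D^{-\alpha})$.

Divide $I$ into $\nu\asymp b^{-1}\log n$ intervals of equal length. If variables $X_1,\dots,X_\nu$ satisfy $Ee^{t|X_j|}\le2e^{t^2v/2}$ for all $t>0$, then $E\max|X_j|\le\sqrt{2v\log2\nu}$. Apply this to the values of $W_n$ at the left end points. By Jensen's inequality it applies also to the averages of $|W_n'|$ over the intervals. With (3.2) we obtain

$$E\|W_n\|_I\le[\sigma(K)+o(1)]\psi_n+O(\psi_n/\log n),$$

which proves the upper bound.

Conversely, given $\eta>0$, there is a $\varphi\in C_c^\infty$ with $|\varphi^{(m)}|\le1$ and $\int K(u)\varphi(-u)\,du-\varphi(0)>B(K)-\eta$. To get it, approximate the sign of the Peano kernel by a function in $C_c^\infty$ bounded by 1, and integrate $m$ times. Multiplication by $\chi(\cdot/l)$ increases the bound on the $m$th derivative by only $O(1/l)$. It remains to reflect and renormalize.

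Take all $t_j=1$ in (3.3). For large $D$, the bias at every $x_j$ is then at least $[B(K)-\eta-o(1)]\psi_n$. The Sudakov–Fernique comparison with independent normal variables gives $E\max_jW_n(x_j)\ge[\sigma(K)-\eta-o(1)]\psi_n$. This proves (i).

*The lower bound in* (ii). The upper bound is contained in (i). Let $h$ be as in Lemma 1, so that $h=\sigma(K_*)^{-1}|\cdot|^{-\alpha}*K_*$. By (2.2) and (2.4),

$$h(0)=\int K_*h-\int\mu h^{(m)}=\sigma(K_*)+B(K_*)=\kappa.$$

Put $\|w\|_*^2=(2\pi c_\alpha)^{-1}\int|\hat w|^2|\xi|^{1-\alpha}d\xi$. Then $\|h\|_*=1$ by (2.3).

We first replace $h$ by a test function. Let $h_l=h\chi(\cdot/l)$. Since $K_*$ has compact support, $h(x)=O(|x|^{-\alpha})$ and $h'(x)=O(|x|^{-\alpha-1})$ at infinity. Hölder's inequality gives $\|w\|_*^2\le C\|w\|_2^{1+\alpha}\|w'\|_2^{1-\alpha}$, whence $\|h_{2l}-h_l\|_*^2=O(l^{-\alpha})$. Summing over dyadic multiples of $l$ shows that $\|h-h_l\|_*\to0$. Also $|h_l^{(m)}|\le1+O(1/l)$. Mollifying $h_l$ and multiplying by a number slightly below 1, we find for any $\eta>0$ a function $\varphi\in C_c^\infty$ with

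$$|\varphi^{(m)}|\le1,\qquad\|\varphi\|_*<1,\qquad\varphi(0)>\kappa-\eta.$$

Let $\Sigma$ be the covariance matrix of $Z_1,\dots,Z_n$, and let $e_j\in\mathbb R^n$ have coordinates $\varphi((i-jD_n)/N)$. Take $v=\sum t_je_j$ with arbitrary real $t_j$, and write $\hat v(\lambda)=\sum_k v_ke^{-ik\lambda}$. The Schwarz inequality gives

$$v^{\top}\Sigma^{-1}v=\sup_{w\ne0}\frac{(v^\top w)^2}{w^\top\Sigma w}\le\frac1{4\pi^2}\int_{-\pi}^\pi\frac{|\hat v|^2}{f}.$$

By (3.1), for any $\rho>0$,

$$\frac1{f(\lambda)}\le\frac{2\pi(1+\rho)}{C_0c_\alpha}|\lambda|^{1-\alpha}+C_\rho\sin^2(\lambda/2).$$

The last term contributes a multiple of $\sum(v_{i+1}-v_i)^2=O(N^{-1})\sum t_j^2$.

For the first term, consider the matrix with entries $(2\pi c_\alpha)^{-1}\int_{-\pi}^\pi\hat e_j\overline{\hat e_{j'}}\,|\lambda|^{1-\alpha}d\lambda$. The function $N^{-1}|\hat e_j(\xi/N)|$ tends to $|\hat\varphi(\xi)|$, and two summations by parts bound it by $C/(1+\xi^2)$ for $|\xi|\le\pi N$. So the common diagonal entry is $N^\alpha(\|\varphi\|_*^2+o(1))$. The Fourier coefficients of $|\lambda|^{1-\alpha}$ are $O(|k|^{\alpha-2})$, so the other entries are $O(N^\alpha(D|j-j'|)^{\alpha-2})$. Their sum along any row is $O(N^\alpha D^{\alpha-2})$.

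Choose $\rho$ small and $D$ large, and let $H$ be the matrix with columns $\psi_ne_j$. By (3.2) there is a $\beta<1$ such that, for large $n$,

$$H^\top\Sigma^{-1}H\le\tau^2\,\mathrm{Id},\qquad\tau^2=2\beta\theta\log n.\tag{3.4}$$

Now let the $t_j$ in (3.3) be independent random signs, so that $Y=Ht+Z$. By (3.4), the matrix $\Sigma-\tau^{-2}HH^\top$ is nonnegative definite. Hence $Y$ can be generated by adding independent Gaussian noise to $H(t+\tau^{-1}\zeta)$, where $\zeta$ is a standard normal vector. No rule based on $Y$ can therefore recover all the signs with probability greater than $\Phi(\tau)^{\nu_n}$, where $\Phi$ is the standard normal distribution function. This tends to zero, because $\nu_n[1-\Phi(\tau)]=n^{\theta(1-\beta)+o(1)}$.

Apply this to the rule that guesses $t_j$ by the sign of $\tilde g_n(x_j)$. A single wrong guess forces $\|\tilde g_n-g_t\|_I\ge\varphi(0)\psi_n$. The maximal risk of every estimator is thus at least $[\kappa-\eta-o(1)]\psi_n$, and $\eta$ is arbitrary. □

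**4. Discussion.** The kernel $K_*$ is not tied to the supremum norm. A dilation by $t$ multiplies $B$ by $t^m$ and $\sigma$ by $t^{-\alpha/2}$, so $K_*$ and its dilations are the only minimizers of $B^\theta\sigma^{1-\theta}$ in $\mathscr K$. At an interior point, and for $b\asymp n^{-\theta}$, the maximal mean squared error of $g_n$ is asymptotic to $M^2B^2b^{2m}+C_0\sigma^2(nb)^{-\alpha}$. Its minimum over $b$ is an increasing function of the same product. So $K_*$ is also the best kernel for this criterion, at the bandwidth order of Hall and Hart (1990).

With independent errors, the best kernel and the least favorable function are multiples of one spline. Long memory separates them. The function $h$ is still piecewise polynomial inside $(-a,a)$, but it has tails of order $|x|^{-\alpha}$. The kernel keeps its compact support but is not a spline: by (2.6), $|K_*^{(m)}(x)|\ge c|x-x_0|^{\alpha-1}$ near every sign change $x_0$ of $\mu$.

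Why should the parity of $m$ matter? Adding a constant to $h^{(m)}$ does not change (2.5). The local balance between the values $1$ and $-1$ is therefore free to drift from one scale to the next, and (2.15) is its equation of motion. For even $m$, a strong imbalance is reduced as the end point is approached. For odd $m$ it is amplified, and in the second alternative of Theorem 1(iv) one of the two values occupies only a fraction $O(y^\gamma)$ of $I_y$. We expect this alternative to be typical for odd $m$, but we have not proved that it occurs.

Two further points are left open. We do not know whether, for even $m$, the ratios of successive gaps between the zeros of $K_*$ converge, as they do in Fuller's problem. We also have no closed form for $\kappa$, so the theorem does not say how much the standard kernels lose.
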